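\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ppn}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\avg}{avg}

\title[ML Estimation in the Diluted $p$-Spin Model]{Random-Field Criticality of the Maximum Likelihood Estimates in the Diluted $p$-Spin Model}
\author{Claude}
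\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We derive the limiting distributions of the maximum likelihood (ML) estimates of the inverse temperature and the magnetic field in the $p$-spin ferromagnet on an Erd\H{o}s--R\'enyi hypergraph with $N$ vertices, for $p\ge3$ and nonzero field. The average degree $d$ may be a large constant or may grow with $N$. On the complete hypergraph, Mukherjee, Son and Bhattacharya found a special point where the estimates converge at rate $N^{3/4}$, and a critical curve on which their limit is a three component mixture. We show that dilution changes both laws, and we find the degrees at which this happens. If $d\ll\sqrt N$, the special point behaves like the critical point of a mean-field random-field model. The rate becomes $N^{2/3}d^{1/6}$, the limit is $|Z_1|^{1/3}Z_2$ for independent normals $Z_1,Z_2$, and no estimate has a better local minimax rate. The mixture changes if $d\ll N$: given the hypergraph, it becomes a normal law censored at a random point. The proofs construct a smooth random effective potential for the magnetization, including at bounded average degree, and establish a central limit theorem for it.
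\end{abstract}

\maketitle

\section{Introduction}

The $p$-spin Ising model describes binary variables that interact in groups of size $p$, the groups being the edges of a hypergraph. In statistical applications one observes the hypergraph and a single spin configuration, and has to estimate the inverse temperature $\beta$ or the magnetic field $h$. Rates of consistency are known under broad conditions \cite{chatterjee,tensor}. Limiting distributions, which are needed for inference, require very precise control of the partition function and are known in far fewer cases.

For the complete graph they were obtained by Comets and Gidas \cite{comets}. Mukherjee, Son and Bhattacharya \cite{msb} treated the complete hypergraph, that is, the $p$-spin Curie--Weiss model. They showed that the ML estimates are asymptotically normal at `regular' points, converge to a mixture of two half-normal laws and an atom along a `critical' curve, and converge at rate $N^{3/4}$ at the `special' point where this curve ends. Their analysis relies on the Hamiltonian being a function of the average spin. The networks that motivate the model are sparse and irregular, so one would like to know what becomes of this picture on such networks.

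We answer this for the standard sparse model. Let $G$ be the random hypergraph in which each $e=(i_1,\dots,i_p)\in[N]^p$ occurs an independent Poisson number of times with mean $d/(pN^{p-1})$, so that the average degree is $d$. With $\sigma_e=\sigma_{i_1}\cdots\sigma_{i_p}$, the \emph{diluted $p$-spin model} is
\begin{equation}\label{model}
\p_{\beta,h}(\sigma\mid G)=\frac{1}{2^NZ_N(\beta,h)}\exp\Big\{\frac{\beta p}{d}\sum_{e\in G}\sigma_e+h\sum_{i=1}^N\sigma_i\Big\},\qquad \sigma\in\{-1,1\}^N.
\end{equation}
The mean of the exponent over $G$ is the Curie--Weiss Hamiltonian $N(\beta\bar\sigma_N^p+h\bar\sigma_N)$, where $\bar\sigma_N$ is the average spin. We allow any sequence $d=d_N$ with $d_0\le d\le N^p$, where $d_0$ is a large constant. Our findings are as follows.

\begin{itemize}
\item At regular points the estimates remain asymptotically normal at rate $N^{1/2}$ (Theorem \ref{regular}).
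\item At the special point the critical exponents change. For $d\ll\sqrt N$ the magnetization has fluctuations of order $(Nd)^{-1/6}$ rather than $N^{-1/4}$. The estimates converge at rate $N^{2/3}d^{1/6}$ to a normal law with a random variance. The Curie--Weiss law is recovered when $d\gg\sqrt N$, and there is an explicit crossover in between (Theorem \ref{special}).
\item The rate $N^{3/4}$ does not reappear elsewhere. For $d\ll\sqrt N$ no estimate improves on $N^{2/3}d^{1/6}$, in the local minimax sense, along any deterministic sequence of parameters (Theorem \ref{nogo}).
\item On the critical curve the threshold is $d\asymp N$. Below it the hypergraph selects one phase and the mixture loses a component. For bounded $d$ the atom also moves to a random location (Theorem \ref{critical}).
\end{itemize}

The reason for these changes is that no symmetry relates the two phases which merge at the special point. Fluctuations of the hypergraph therefore act on the magnetization as a random field of size $(Nd)^{-1/2}$. To prove this one needs $\log Z_N$ to within $o(1)$ at a degenerate point of the phase diagram. When $d$ is bounded, the mean-field approximation has an error of order $N$, and the maximum degree is unbounded. We sum out a neighborhood of the vertices of high degree, show that what remains is a weak perturbation of a mean-field model in an $\ell^q$ operator norm, and bound the derivatives of its free energy by a diffusion on the solid cube.

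\subsection{Related Work}
For $p=2$, Deb and Mukherjee \cite{deb} proved Curie--Weiss fluctuations on approximately regular graphs of degree above roughly $\sqrt N$. Xu and Mukherjee \cite{xu} derived limits of ML estimates on dense regular graphs, and asked about irregular graphs, sparse graphs and higher-order interactions. Inference on inhomogeneous random graphs is studied in \cite{irg}. The closest result at bounded degree is that of Prodromidis and Sly \cite{ps} on the critical 2-spin model on Erd\H{o}s--R\'enyi graphs. That model has a spin-flip symmetry, and its magnetization converges to a mixture of Curie--Weiss laws with the usual exponent. For $p\ge3$, recent work concerns pseudolikelihood estimation \cite{cubic} and further models on the complete hypergraph \cite{can}. We know of no earlier limit theorem at the special point of a diluted model.

That disorder acts as a random field at an asymmetric transition is a classical idea \cite{aw,degennes,imry}. The exponent $1/6$ was proved for the Curie--Weiss model in a random field by Amaro de Matos and Perez \cite{amaro}, and the selection of a phase by the disorder is studied for mean-field models in \cite{kulske}. In those models the disorder enters the free energy through an explicit sum of independent terms, which is not the case for \eqref{model}.

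Several of our tools have precedents. The covariance bound is a discrete $\ell^q$ form of the Helffer--Sj\"ostrand method \cite{hs}, and a smallness condition on the discrete Hessian appears in \cite{ajkpv}. The diffusion is the one used by Eldan \cite{eldan}. Enclosing high-degree vertices in blocks is an idea from the study of mixing times \cite{lmrw,mossel}.

\subsection{Organization}
The results are stated in Section \ref{sec:results}. Section \ref{sec:proofs} derives them from a theorem on the effective potential, and Section \ref{sec:ci} discusses confidence intervals. The effective potential is constructed in Appendix \ref{sec:potential}, using deterministic estimates proved in Appendix \ref{sec:cube}.

\section{Main Results}\label{sec:results}

We observe $(G,\sigma)$. Let $\theta$ stand for either $\beta$ or $h$, the other parameter being known. The sufficient statistic $T$ is $\frac pd\sum_{e\in G}\sigma_e$ in the first case and $\sum_i\sigma_i$ in the second. The ML estimate $\hat\theta_N$ solves $\E_\theta(T\mid G)=T$. All statements below apply to both choices of $\theta$.

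\subsection{Preparations}
Fix $p\ge3$. The Curie--Weiss potential is
\[
H(m)=\beta m^p+hm-\tfrac12\{(1+m)\log(1+m)+(1-m)\log(1-m)\},\qquad m\in[-1,1].
\]
Primes denote derivatives in $m$. We use the following classification from \cite{msb,cmp}. For $\beta>0$ and $h\ne0$, exactly one of three cases occurs.
\begin{enumerate}
\item $H$ has one global maximizer $m_*$, and $H''(m_*)<0$. The point $(\beta,h)$ is then \emph{regular}.
\item $H$ has two global maximizers $m_1,m_2$, and $H''<0$ at both. The point is then \emph{critical}.
\item $H$ has one global maximizer $m_*$, and $H''(m_*)=H'''(m_*)=0>H^{(4)}(m_*)$. The point is then \emph{special}.
\end{enumerate}
The maximizers are nonzero, and $m_1^p\ne m_2^p$ in the second case. There is one special point $\tau_p$ with $h>0$. The only other one is its reflection under $h\mapsto-h$ when $p$ is even, which needs no separate treatment.

We write $\Law_G(X_N)\approx\mu_N$ if the L\'evy distance between $\mu_N$ and the conditional law of $X_N$ given $G$ tends to zero in probability. A \emph{disorder variable} is a function $\xi_N$ of $G$ with $\xi_N\xrightarrow{D}N(0,1)$. The letters $Z,Z_1,Z_2$ denote standard normal variables, independent of each other and of $G$. The relation $a_N\asymp b_N$ means that $a_N/b_N$ lies between two positive constants. The constant $d_0$ may depend on $p$ and on the parameter point or compact set in the statement, but not on $N$.

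\subsection{Asymptotic Distribution of the ML Estimates}

\begin{thm}[Regular points]\label{regular}
Let $(\beta,h)$ be regular. Then $\Law_G(\sqrt N(\hat\theta_N-\theta))\approx N(0,v_N^2)$ for a deterministic sequence
\[
v_N^2=-H''(m_*)/(\partial_\theta H'(m_*))^2+O(d^{-1/3}).
\]
\end{thm}

The next theorem is our main result. With $m_*$ and $H$ taken at $\tau_p$, set
\[
\Psi(u)=\log\int_\R\exp\Big\{ux+\frac{H^{(4)}(m_*)}{24}x^4\Big\}\,dx,
\]
and let $\Phi_u$ be the distribution function whose density is proportional to the integrand.

\begin{thm}[The special point]\label{special}
There are deterministic parameters $(\beta_N,h_N)=\tau_p+O(d^{-1/3})$, numbers $s_N\asymp(Nd)^{-1/2}$ and a disorder variable $\xi_N$ such that the following hold under $\p_{\beta_N,h_N}$.
\begin{enumerate}
\item Suppose $d=o(\sqrt N)$. There are deterministic $v_N\asymp1$ with
\begin{equation}\label{twothirds}
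\Law_G\big(N^{2/3}d^{1/6}(\hat\theta_N-\theta_N)\big)\approx N\big(0,\,v_N^2|\xi_N|^{2/3}\big).
\end{equation}
In particular $v_N^{-1}N^{2/3}d^{1/6}(\hat\theta_N-\theta_N)\xrightarrow{D}|Z_1|^{1/3}Z_2$. Moreover, for deterministic $\mu_N$ and $c_N\asymp1$,
\begin{equation}\label{onesixth}
(Nd)^{1/6}(\bar\sigma_N-\mu_N)-c_N\xi_N^{1/3}\xrightarrow{P}0.
\end{equation}
\item Suppose $N^{3/4}s_N\to\gamma\in[0,\infty)$, and put $g=\partial_\theta H'(m_*)$. Then, for every $t\in\R$,
\[
\p\big(N^{3/4}(\hat\theta_N-\theta_N)\le t\mid G\big)-\Phi_{\gamma\xi_N}\big(\Psi'(\gamma\xi_N+gt)\big)\xrightarrow{P}0.
\]
\end{enumerate}
\end{thm}

The case $\gamma=0$ occurs exactly when $d\gg\sqrt N$, and gives the laws found in \cite{msb}. The point $(\beta_N,h_N)$ depends on $N$ and $d$, and we do not prove that it converges when $d$ is fixed. The following result shows that the slower rate in \eqref{twothirds} is not an artifact of how this point is chosen.

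\begin{thm}[Optimality of the rate]\label{nogo}
Let $d=o(\sqrt N)$ and $a_N=N^{2/3}d^{1/6}$. Let $(\beta_N,h_N)$ be any deterministic sequence in a fixed compact subset of $(0,\infty)\times(\R\setminus\{0\})$. Then the Fisher information $\Var_{\theta_N}(T\mid G)$ is $O_P(a_N^2)$, and the laws of $(G,\sigma)$ at $\theta_N$ and at $\theta_N+1/a_N$ are mutually contiguous. Hence no estimate has error $o_P(1/a_N)$ at both parameters.
\end{thm}

At a critical point we label the maximizers so that $\partial_\theta H(m_1)<\partial_\theta H(m_2)$.

\begin{thm}[Critical points]\label{critical}
Let $(\beta,h)$ be critical. There are deterministic $h_N=h+O(d^{-1/3})$, deterministic $v_{N,1},v_{N,2},c_N,c_N',c_N''\asymp1$, and a disorder variable $\xi_N$ such that, under $\p_{\beta,h_N}$,
\[
\Law_G\big(\sqrt N(\hat\theta_N-\theta_N)\big)\approx\pi_N\Law_G\big(\min\{v_{N,1}Z,t_N\}\big)+(1-\pi_N)\Law_G\big(\max\{v_{N,2}Z,t_N\}\big),
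\]
where
\[
t_N=\frac{c_N\xi_N}{\sqrt d},\qquad \frac{\pi_N}{1-\pi_N}=c_N'\exp\big\{c_N''\xi_N\sqrt{N/d}\big\}.
\]
If $d\to\infty$, then $v_{N,l}^2\to-H''(m_l)/(\partial_\theta H'(m_l))^2$ and $(c_N')^2\to\frac{(1-m_2^2)H''(m_2)}{(1-m_1^2)H''(m_1)}$.
\end{thm}

For $d\gg N$ this is the three component mixture of \cite{msb}. For $d=o(N)$ we have $\pi_N-\mathbf 1\{\xi_N>0\}\to0$ in probability, so only one phase is seen on a given hypergraph.

\subsection{Summarizing the Phase Diagram}
The conditional laws given $G$ are collected in the following table.

\begin{center}\small
\begin{tabular}{c|l|l}
degree & special point & critical curve (rate $N^{1/2}$)\\\hline
$d$ bounded & $N^{2/3}$, normal with random variance & normal censored at a random point\\
$1\ll d\ll\sqrt N$ & $N^{2/3}d^{1/6}$, normal with random variance & one half-normal and an atom\\
$d\asymp\sqrt N$ & $N^{3/4}$, randomly tilted Curie--Weiss law & one half-normal and an atom\\
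$\sqrt N\ll d\ll N$ & $N^{3/4}$, Curie--Weiss law & one half-normal and an atom\\
$d\asymp N$ & $N^{3/4}$, Curie--Weiss law & three components, random weights\\
$d\gg N$ & $N^{3/4}$, Curie--Weiss law & Curie--Weiss mixture
\end{tabular}
\end{center}

\section{Proofs of the Main Results}\label{sec:proofs}

Throughout the rest of the paper,
\[
\ve=(Nd)^{-1/2},\qquad \delta=N^{-1/10},\qquad f[x,x']=\frac{f(x')-f(x)}{x'-x}.
\]
Constants $c,C$ do not depend on $N$ or $d$. The proofs have two steps.
\begin{itemize}
\item We represent $Z_N$ as a one-dimensional Laplace integral with a random potential, whose fluctuations are Gaussian. This is Theorem \ref{potential}, proved in Appendix \ref{sec:potential}.
\item We evaluate the integral at perturbed parameters and read off the law of $\hat\theta_N$ by the monotonicity argument of \cite{comets,msb}.
\end{itemize}

\begin{thm}[The effective potential]\label{potential}
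Fix a compact box $\cK\subset(0,\infty)\times\R$ and $c_0>0$. There is a compact interval $\cI\subset(-1,1)$ whose interior contains the maximizers of $H$ for all $(\beta,h)\in\cK$, and for which the following holds when $d\ge d_0$. There are a statistic $m(\sigma)$ depending on $G$, deterministic functions $\bar H_N,w_N$, and a random function $H_N=\bar H_N+\Xi_N$ on $\cI\times\cK$ with these properties.
\begin{enumerate}
\item $\|\bar H_N-H\|_{C^6}+\|w_N-(2\pi(1-m^2))^{-1/2}\|_{C^1}\le Cd^{-1/3}$. With probability tending to one, $\|\Xi_N\|_{C^6}\le C\ve N^{1/100}$.
\item With probability tending to one, uniformly on $\cK$, we have $\p(m(\sigma)\notin\cI\mid G)\le e^{-cN}$ and
\[
Z_N\,\p(m(\sigma)\in J\mid G)=\int_Je^{NH_N}\,d\nu\qquad(J\subset\cI).
\]
Here $\nu$ is a measure with $\nu([x,x+s/\sqrt N])=(1+o(1))\,s\,w_N(x)$ for each fixed $s>0$, uniformly on $\cI\times\cK$.
\item Let $(\beta,h)\in\cK$ and $m_1,m_2\in\cI$ be deterministic, possibly depending on $N$, with
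\[
m_2-m_1\ge\delta,\qquad|\bar H_N'(m_l)|\le\delta^2\ \ (l=1,2),\qquad|m_2^p-m_1^p|\ge c_0(m_2-m_1).
\]
Then $\Xi_N[m_1,m_2]/s_N\xrightarrow{D}N(0,1)$ for some deterministic $s_N\asymp\ve$.
\end{enumerate}
\end{thm}

We record three facts used repeatedly.

First, by (2), $\nu$ can be replaced by $\sqrt Nw_N(m)\,dm$ in the Laplace integrals below, all of which have width at least of order $N^{-1/2}$. To see this, cut $\cI$ into intervals of length $s/\sqrt N$, apply dominated convergence, and let $s\to0$.

Second, suppose that $m_0$ is bounded away from zero and that $\bar H_N'=O(\delta^3)$ on $[m_0,m_0+\delta]$. Applying (3) to the endpoints, and (1) to $\Xi_N''$, gives a disorder variable $\xi_N$ with
\begin{equation}\label{slope}
\Xi_N'(m)=s_N\xi_N+o_P(\ve)\quad\text{uniformly for }|m-m_0|\le C\delta .
\end{equation}

Third, fix the hypergraphs, and suppose that for some numbers $a=a(N)$ and $e_N$,
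\begin{equation}\label{LN}
L_N(t):=\log Z_N(\theta+t/a)-\log Z_N(\theta)-te_N\longrightarrow L(t)\quad\text{for all }t\in\R,
\end{equation}
where $L$ is the log-moment generating function of a continuous random variable $X$. Since $L_N$ is that of $T/a-e_N$, this variable converges to $X$ in law, and the derivatives of $L_N$ converge locally uniformly. The likelihood equation is monotone in $\theta$, so
\begin{equation}\label{mle}
\p\big(a(\hat\theta_N-\theta)\le t\mid G\big)=\p\big(T/a-e_N\le L_N'(t)\mid G\big)\longrightarrow\p(X\le L'(t)).
\end{equation}
Convergence in probability can be checked along subsequences. By the Skorokhod representation we may therefore assume that bounded deterministic sequences converge and that $\xi_N$ converges almost surely to a normal variable $\xi$.

\subsection{Proof of Theorem \ref{regular}}
For $d_0$ large, $H_N$ has a unique, nondegenerate maximum. Its value $V(\theta)$ has three bounded derivatives, and
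\[
\partial_\theta^2V=\partial_\theta^2H_N+(\partial_\theta H_N')^2/|H_N''|
\]
at the maximizer. Let $v_N^{-2}$ be the same expression for $\bar H_N$. Since $\partial_\theta^2H=0$, it has the stated expansion. Laplace's method gives $\log Z_N(\theta+t/\sqrt N)=NV(\theta+t/\sqrt N)+\text{const}+o(1)$. Thus \eqref{LN} holds with $a=\sqrt N/v_N$ and $L(t)=t^2/2$, and \eqref{mle} completes the proof. \qed

\subsection{Proof of Theorem \ref{special}}
At $(m_*,\tau_p)$ the Jacobian of $(H',H'',H''')$ with respect to $(m,\beta,h)$ has determinant $\pm p(p-1)m_*^{p-2}H^{(4)}(m_*)\ne0$. Hence the equations $\bar H_N'=\bar H_N''=\bar H_N'''=0$ have a unique nearby solution
\[
(m_N,\beta_N,h_N)=(m_*,\tau_p)+O(d^{-1/3}).
\]
Put $\alpha_N=-\bar H_N^{(4)}(m_N)$ and $g_N=\partial_\theta\bar H_N'(m_N)$. Both are $\asymp1$. On a fixed neighborhood of $m_*$ we have $H_N^{(4)}\le-c$, and outside it $H_N\le\max H_N-c$. By \eqref{slope} and Taylor's theorem,
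\begin{equation}\label{cubic}
H_N'(m_N+x)=s_N\xi_N-\tfrac16\alpha_Nx^3+o(\ve)+O\big(x^4+\ve N^{1/100}|x|\big).
\end{equation}

\emph{Proof of (1).} Here $N\ve^{4/3}\to\infty$. The functions $s_N^{-4/3}\{H_N(m_N+s_N^{1/3}x)-H_N(m_N)\}$ converge locally in $C^4$ to $\xi x-\alpha x^4/24$, where $\alpha=\lim\alpha_N$ and $\xi\ne0$ almost surely. Together with $H_N^{(4)}\le-c$, this shows that $H_N$ has a unique maximizer $\hat m$, with
\[
\hat m-m_N\sim(6s_N\xi_N/\alpha_N)^{1/3},\qquad\kappa:=-H_N''(\hat m)\sim(9\alpha_N/2)^{1/3}|s_N\xi_N|^{2/3}.
\]
It also shows that $H_N'''(\hat m)=O(\sqrt\kappa)$, and that $H_N(m)\le H_N(\hat m)-c\kappa(m-\hat m)^2$ on $\cI$.

Take $a=g_N\sqrt{N/\kappa}$ and $m=\hat m+x/\sqrt{N\kappa}$. Since $N\kappa^2\to\infty$ and $N/a^2\to0$,
\[
N\{H_N(m;\theta_N+t/a)-H_N(\hat m;\theta_N)\}-te_N\longrightarrow tx-x^2/2,\qquad e_N=\frac Na\,\partial_\theta H_N(\hat m).
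\]
The left side is at most $C(1+|x|)-cx^2$. So \eqref{LN} holds with $L(t)=t^2/2$. This gives \eqref{twothirds}, with
\[
v_N=g_N^{-1}(9\alpha_N/2)^{1/6}(s_N/\ve)^{1/3}.
\]
For $\theta=h$, tightness of $T/a-e_N$ gives $\bar\sigma_N=\partial_hH_N(\hat m)+O_P((N\kappa)^{-1/2})$. This equals $\partial_h\bar H_N(m_N)+g_N(\hat m-m_N)+o_P(\ve^{1/3})$, which proves \eqref{onesixth}.

\emph{Proof of (2).} Now $d\to\infty$, so $\alpha_N\to-H^{(4)}(m_*)$ and $g_N\to g$. Take $a=N^{3/4}$ and $e_N=N^{1/4}\partial_\theta H_N(m_N)$. By \eqref{cubic},
\[
N\{H_N(m_N+N^{-1/4}x;\theta_N+t/a)-H_N(m_N;\theta_N)\}-te_N\longrightarrow(\gamma\xi+gt)x+\frac{H^{(4)}(m_*)}{24}x^4,
\]
and the left side is at most $C-cx^4$. Thus $L(t)=\Psi(\gamma\xi+gt)-\Psi(\gamma\xi)$, and \eqref{mle} gives the claim. \qed

\begin{remark}
The equations $H_N'=H_N''=H_N'''=0$ can be solved in the same way. At their solution the proof of (2) gives the rate $N^{3/4}$ for every $d\ge d_0$. This solution depends on $G$, so the faster rate requires the true parameter to be tuned to the realized hypergraph.
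\end{remark}

\subsection{Proof of Theorem \ref{nogo}}
Note that $a_N=\sqrt N\ve^{-1/3}$ and $\ve a_N\to\infty$. Suppose first that the parameters lie in a small fixed neighborhood of $\tau_p$. Let $m_0$ be the zero of $\bar H_N'''$ near $m_*$, and set
\[
\rho=|\bar H_N'(m_0)|^{1/3}+|\bar H_N''(m_0)|^{1/2}+\ve^{1/3},\qquad\mathcal H_N(x)=\rho^{-4}\{H_N(m_0+\rho x)-H_N(m_0)\}.
\]
We claim that, along subsequences, $\mathcal H_N$ has a limit whose global maximizers are nondegenerate and at most two in number. We also claim that if there are two, then the corresponding local maxima of $H_N$ differ by at least $\eta\rho\ve$ with probability $1-O(\eta)-o(1)$.

If $\rho\asymp\ve^{1/3}$, then \eqref{slope} shows that $\mathcal H_N$ converges to a polynomial $(u+s\xi)x+rx^2/2-\alpha x^4/24$ with $s,\alpha>0$. Its linear coefficient is almost surely nonzero. Hence its global maximizer is unique and nondegenerate.

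Suppose $\rho\gg\ve^{1/3}$, and let $M$ be the supremum of $|\Xi_N'|$ over $|m-m_0|\le C\rho$. If $\rho=O(\delta)$ then $M=O_P(\ve)$ by \eqref{slope}, and otherwise $M\le C\ve N^{1/100}$. In both cases
\begin{equation}\label{Mbound}
M=o_P(\rho^3),\qquad M^2/\rho^2=o_P(\rho\ve).
\end{equation}
So $\mathcal H_N$ has the same limit $\mathcal H$ as its deterministic counterpart. This limit satisfies $\mathcal H^{(4)}<0$, $\mathcal H'''(0)=0$ and $(\mathcal H'(0),\mathcal H''(0))\ne(0,0)$. It therefore has at most two local maxima. Neither is degenerate, since at a degenerate maximum the first three derivatives would vanish.

If $\mathcal H$ has two global maximizers, let $m_1,m_2$ be the corresponding local maximizers of $\bar H_N$, so that $m_2-m_1\asymp\rho$. By \eqref{Mbound}, the two local maxima of $H_N$ differ by
\[
\bar H_N(m_2)-\bar H_N(m_1)+(m_2-m_1)\,\Xi_N[m_1,m_2]+o_P(\rho\ve).
\]
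The divided difference is asymptotically normal at scale $\ve$. This follows from Theorem \ref{potential}(3) if $m_2-m_1\ge\delta$, and from \eqref{slope} otherwise. The claims follow. Away from the special points, $\bar H_N$ has at most two competing maxima, which are separated and nondegenerate. The same argument then applies with $\rho=1$.

Now replace $\theta_N$ by $\theta_N+t/a_N$, with $|t|\le2$. This changes the difference between the maxima by $O(\rho/a_N)=o(\rho\ve)$. Moreover $N\rho\ve\to\infty$ and $N\rho^4\to\infty$. So, outside an event of arbitrarily small probability, one maximum dominates the Laplace integral for all such $t$. Its value $V$ satisfies $\partial_\theta^2V=O_P(\rho^{-2})$, and
\[
\log Z_N(\theta_N+t/a_N)=NV(\theta_N+t/a_N)+\text{const}+o(1).
\]
As $N/(a_N\rho)^2\le1$, the function $L_N$ in \eqref{LN}, with $a=a_N$ and a suitable $e_N$, is $O_P(1)$ on $[-2,2]$. This bounds the conditional variance of $T/a_N$. It also bounds the conditional second moments of the two likelihood ratios, which are $e^{L_N(2)-2L_N(1)}$ and $e^{L_N(1)+L_N(-1)}$. Mutual contiguity follows. \qed

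\subsection{Proof of Theorem \ref{critical}}
Let $\bar V_l$ and $V_l$ be the local maxima of $\bar H_N$ and $H_N$ near $m_l$, the former being attained at $\bar m_l$. Since $\partial_h(\bar V_2-\bar V_1)=m_2-m_1+O(d^{-1/3})$, there is $h_N=h+O(d^{-1/3})$ at which $\bar V_1=\bar V_2$. At this point
\[
V_1-V_2=\Xi_N(\bar m_1)-\Xi_N(\bar m_2)+O(\ve^2N^{1/50}).
\]
By Theorem \ref{potential}(3) we can write this as $c_N''\ve\xi_N$, for a disorder variable $\xi_N$.

Call phase $l$ the event that $m(\sigma)$ lies in a small fixed neighborhood of $m_l$. By Laplace's method, the conditional odds of phase 1 against phase 2 are $(1+o(1))c_N'e^{N(V_1-V_2)}$. Here $c_N'$ is the ratio of the values of $w_N|\bar H_N''|^{-1/2}$ at $\bar m_1$ and $\bar m_2$. This gives $\pi_N$.

Put $v_{N,l}^{-2}=\partial_\theta^2\bar V_l$ and $g_l=\partial_\theta V_l$, so that $g_2-g_1\ge c$. Apply the proof of Theorem \ref{regular} to the partition function restricted to phase $l$. It shows that, given this phase,
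\[
X_l=v_{N,l}^2\,(T-Ng_l)/\sqrt N
\]
is asymptotically $N(0,v_{N,l}^2)$ at $\theta_N$, and has mean $t+o(1)$ at $\theta_N+t/\sqrt N$.

Let $t_N=\sqrt N(V_1-V_2)/\partial_\theta(\bar V_2-\bar V_1)$, which has the stated form. If $t\ge t_N+\eta$ with $\eta>0$ fixed, then phase 2 has probability $1-O(e^{-c\eta\sqrt N})$ at $\theta_N+t/\sqrt N$. The event $\{\sqrt N(\hat\theta_N-\theta_N)\le t\}$ equals $\{T\le\E_{\theta_N+t/\sqrt N}(T\mid G)\}$, and hence equals $\{X_2\le t+o(1)\}$. This event has probability tending to one in phase 1. Similarly, for $t\le t_N-\eta$ the event is $\{X_1\le t+o(1)\}$, which has probability tending to zero in phase 2. Thus $\sqrt N(\hat\theta_N-\theta_N)$ is asymptotically $\min\{X_1,t_N\}$ in phase 1 and $\max\{X_2,t_N\}$ in phase 2. The limits as $d\to\infty$ follow from Theorem \ref{potential}(1). \qed

\section{Constructing Confidence Intervals}\label{sec:ci}

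Let $I_N(\theta)=\Var_\theta(T\mid G)$, and consider the Wald interval
\[
\hat\theta_N\pm z_{1-\alpha/2}\,I_N(\hat\theta_N)^{-1/2}.
\]
Whenever \eqref{LN} holds with $L(t)=t^2/2$, we have $L_N''\to1$ locally uniformly, and so $I_N(\hat\theta_N)/a^2\to1$ in probability. The interval therefore has asymptotic coverage $1-\alpha$ at regular points. When $d=o(\sqrt N)$ it has the same coverage at the special point, where its length is of order $N^{-2/3}d^{-1/6}$. In the diluted model one thus need not know which of these two cases holds. In the Curie--Weiss model the estimate is not asymptotically normal at the special point, and \cite{msb} treat that point separately.

\appendix

\section{Proof of Theorem \ref{potential}}\label{sec:potential}

For a function $f$ on $\{-1,1\}^I$, where $I\subset[N]$, let $D_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$ and $D_S=\prod_{i\in S}D_i$. Fix $k=2000p$ and $q=4^{2k}$, and let $q'$ be the conjugate exponent. Let $U=U(\sigma;\vartheta)$ be smooth in $\vartheta\in\cK$. Define
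\[
J_{ij}=\sup_{\sigma,\vartheta}|D_iD_jU|,\qquad W_S=\sup_{\sigma,\vartheta,|a|\le k}|\partial_\vartheta^aD_SU|,\qquad\omega_i=1+\sum_{S\ni i,\,|S|\le2k}W_S.
\]
The following deterministic statement is proved in Appendix \ref{sec:cube}.

\begin{ppn}\label{cube}
For every $A$ there are $\lambda>0$ and $C$ with the following property. Suppose that for all $i,\sigma,\vartheta$,
\begin{equation}\label{hyp}
|D_iU|\le A,\qquad\big\|(D_iD_jU(\sigma))_{i,j}\big\|_{\ell^q\to\ell^q}\le\lambda,\qquad\sum_jJ_{ij}^2\le\lambda.
\end{equation}
\begin{enumerate}
\item Let $\av\cdot$ be the average with weights $\exp(U+\sum_iy_i\sigma_i)$, for any $y\in\R^I$. For every $f$ there is $\phi$ such that, for all $g$,
\[
|\Cov(f,g)|\le\sum_i\av{|D_i\phi||D_ig|},\qquad\sum_i\av{|D_i\phi|^q}\le2^q\sum_i\av{|D_if|^q}.
\]
\item The derivatives of orders $1,\dots,k$ of $N^{-1}\log\sum_\sigma\exp(U+y\sum_i\sigma_i)$ with respect to $(y,\vartheta)\in\R\times\cK$ are bounded by $C\Theta^C$, where $\Theta=1+N^{-1}(W_\emptyset+\sum_i\omega_i^C)$.
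\end{enumerate}
\end{ppn}

We say that an event holds \emph{with overwhelming probability} (w.o.p.) if, for any prescribed $K$, it has probability at least $1-N^{-K}$ once $d_0$ and $N$ are large. The letter $\eta$ denotes a positive constant that can be made as small as we wish by increasing $d_0$. Only finitely many values of $K$ and $\eta$ are used. All the random variables below have moments bounded by powers of $N$, so the exceptional events can be ignored in expectations.

\subsection{Vertices of High Degree}
Two vertices are adjacent if they lie in a common edge. Let $\vol(S)$ be the sum of the degrees in $S$, counted with multiplicity. Call a connected vertex set $S$ \emph{heavy} if $\vol(S)>40pd|S|$. Let $\cB$ be the union of the heavy sets, let $\cG=[N]\setminus\cB$, and let $\cB^+$ consist of $\cB$ and its neighbors. Vertices of $\cG$ have degree at most $40pd$. Let $\Lambda(v)$ be the volume of the component of $\cB^+$ containing $v$, with $\Lambda(v)=0$ if $v\notin\cB^+$.

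\begin{lem}\label{heavy}
For each $s\ge1$ and $d\ge d_0(s)$, $\|\Lambda(v)\|_{L^s}\le e^{-d/(4s)}$. The same holds in $G+e$, for any fixed edge $e$. Consequently, w.o.p., $\max_v\Lambda(v)\le N^\eta$, and $\cB=\emptyset$ if $d\ge\log^2N$.
\end{lem}

\begin{proof}
Let $R(v)$ be the largest size of a connected set $S\ni v$ with $\vol(S)>10pd|S|$, or zero if there is none. A connected set of size $n$ containing $v$ can be grown from $v$ using fewer than $n$ edges. The expected number of such sets, together with their connecting edges, is at most $(Cd)^n$. By the Mecke formula, the number of further edges meeting the set is Poisson with mean at most $dn$. The volume condition forces this number to exceed $9dn$, which has probability at most $e^{-9dn}$. Summing over $n$ gives $\p(R(v)\ge r)\le e^{-dr}$. One extra edge does not affect this argument.

Take a shortest path within $\cB^+$ that starts at $v$ and has $L$ vertices. For each of its vertices choose a heavy set at distance at most one. From these sets select a disjoint family $S_1,S_2,\dots$ greedily, in order of decreasing size. Every chosen set meets some $S_l$ that is at least as large. Two path vertices associated in this way with the same $S_l$ are within distance $3|S_l|-1$ in $\cB^+$. Hence $L\le3\sum_l|S_l|$.

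The union of the path and the sets $S_l$ is connected. Its size is between $L$ and $4\sum_l|S_l|$, and its volume exceeds $40pd\sum_l|S_l|$. Therefore $L\le R(v)$, and the component of $v$ lies in the ball of radius $R(v)$ about $v$. By comparison with a branching process, the volume of a ball of radius $r$ has $L^{2s}$ norm at most $(C_sd)^{r+1}$. So
\[
\|\Lambda(v)\|_{L^s}\le\sum_{r\ge1}(C_sd)^{r+1}e^{-dr/(2s)}\le e^{-d/(4s)}.
\]
The remaining claims follow from Markov's inequality.
\end{proof}

We also need small sets to be sparse. The probability that some set of $n$ vertices contains two entries of each of at least $tn$ edges is at most
\begin{equation}\label{sparse}
(eN/n)^n\big(Cdn/(tN)\big)^{tn}.
\end{equation}

\subsection{The Reduced Hamiltonian}
Put $b=\beta p/d$ and $m=m(\sigma)=N^{-1}\sum_{i\in\cG}\sigma_i$. Define
\[
\widetilde U=b\sum_{e\in G}\sigma_e+h\sum_{i\in\cB}\sigma_i-N\beta m^p,\qquad F(y,\beta,h)=\frac1N\log\Big(2^{-N}\sum_\sigma e^{\widetilde U+Nym}\Big),
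\]
and let $\av\cdot_y$ be the corresponding average. The exponent in \eqref{model} is $\widetilde U+N(\beta m^p+hm)$. Averaging $e^{\widetilde U}$ over the spins in $\cB$ gives $e^U$, where
\[
U=U_\cG+U_\cB,\qquad U_\cG=b\sum_{e\subset\cG}\sigma_e-N\beta m^p,
\]
and $U_\cB$ is the log-partition function of the spins in $\cB$ with the edges that meet $\cB$. Given the spins in $\cG$, the components of $\cB$ are independent.

\begin{lem}\label{verify}
W.o.p., $U$ satisfies \eqref{hyp} on $I=\cG$, with $\vartheta=(\beta,h)$. Moreover $\Theta\le C+CN^{-1}\sum_v\Lambda(v)^C$.
\end{lem}

\begin{proof}
The degree bound on $\cG$ gives $|D_iU|\le A$, with $A$ depending only on $p$ and $\cK$. Together with $|D_S(Nm^p)|\le CN^{1-|S|}$, it shows that $U_\cG$ contributes at most $C$ to $\omega_i$ and $CN$ to $W_\emptyset$. The function $U_\cB$ is a sum over the components of $\cB^+$. The term for a component of volume $\Lambda$ depends on at most $\Lambda$ spins. Its $\vartheta$-derivatives are cumulants of variables bounded by $C\Lambda$. This gives the bound on $\Theta$. We check the other two conditions in \eqref{hyp} separately for $U_\cG$ and $U_\cB$.

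\emph{The function $U_\cG$.} Let $M=(D_iD_jU_\cG(\sigma))$. If $n_{ij}$ edges contain both $i$ and $j$, then $|M_{ij}|\le C(n_{ij}/d+1/N)$. So the absolute row sums of $M$ are bounded. Fix a small $\alpha>0$, and then $\alpha_1\le\alpha^2$ small in terms of $\alpha$. We claim that w.o.p.
\begin{equation}\label{disc}
|\mathbf 1_S^\top M\mathbf 1_{S'}|\le C\alpha\sqrt{|S||S'|}\qquad\text{for all }\sigma\text{ and all }S,S'\subset\cG .
\end{equation}
Assume $|S|\le|S'|$. If $|S|\le\alpha^2|S'|$, the row sums suffice. Otherwise it is enough to bound the left side by $C\alpha^2|S'|$.

For $|S'|\le\alpha_1N$ this follows from \eqref{sparse} with $t=\alpha^2d$, applied to $S\cup S'$. For $|S'|>\alpha_1N$, first replace $\cG$ by a deterministic set. Then $U_\cG$ has mean zero, and $\mathbf 1_S^\top M\mathbf 1_{S'}$ is a compensated Poisson sum with coefficients $O(1/d)$ and total intensity $Nd/p$. It exceeds $\alpha^2\alpha_1N$ in absolute value with probability at most $2e^{-c_\alpha dN}$. A union bound over the at most $16^N$ choices of $(\cG,\sigma,S,S')$ proves \eqref{disc}.

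By \cite[Lemma 3.3]{bilu}, a symmetric matrix with zero diagonal and bounded absolute row sums that satisfies \eqref{disc} has $\ell^2$ operator norm $O(\alpha\log(1/\alpha))$. By Riesz--Thorin interpolation its $\ell^q$ norm is also small. Finally, \eqref{sparse} with $n=2$ gives $n_{ij}\le2\alpha^2d$, so that $\sum_j\sup_\sigma M_{ij}^2\le C\alpha^2$.

\emph{The function $U_\cB$.} We may assume $d\le\log^2N$. For distinct $i,j\in\cG$, consider paths
\[
i=v_0,\ e_1,\ v_1,\ \dots,\ e_l,\ v_l=j
\]
with distinct vertices and distinct edges, whose interior vertices lie in $\cB$ and whose edges meet $\cB$. Let $P_{ij}$ be the sum of $(4b)^l$ over these paths. We claim that
\begin{equation}\label{paths}
|D_iD_jU_\cB|\le CP_{ij}.
\end{equation}
Fix the other spins in $\cG$, and let $Z_{\pm\pm}$ be the four values of $e^{U_\cB}$. Their ratios are bounded. Expand each edge weight as
\[
e^{b(\sigma_e-1)}=e^{-2b}+(1-e^{-2b})\mathbf 1\{\sigma_e=1\},
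\]
and call $e$ open if the second term is chosen. Given the spins, edges are open independently with probability at most $2b$.

In the product $Z_{++}Z_{--}$, consider the terms for which no path as above consists of edges that are open in at least one of the two factors. Exchange the two configurations on the open cluster of $i$, explored through $\cB$. This maps these terms bijectively, with the same weights, to the corresponding terms of $Z_{-+}Z_{+-}$. The remaining terms make up a fraction at most $P_{ij}$ of either product. This proves \eqref{paths}.

It remains to bound the norm of $P$. Form a multigraph on $\cB^+$ with one link for each pair of vertices in each edge meeting $\cB$. Its components have at most $N^\eta$ vertices. By \eqref{sparse}, with $t$ a large constant, each vertex set $S$ spans at most $C|S|$ links. Removing vertices of minimum degree in turn orients the links with out-degrees at most $C$.

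Fix $l$ and one of the $2^l$ patterns of orientations along a path. Write $d(v)=\max\{\deg v,d\}$. If step $t$ follows the orientation, put $n_t^+=C$ and $n_t^-=p\,d(v_t)$. Otherwise put $n_t^+=p\,d(v_{t-1})$ and $n_t^-=C$. These numbers bound the choices for that step when the path is built forwards and backwards, respectively. So $\prod_t1/n_t^+$ sums to at most one over paths from a given vertex, and $\prod_t1/n_t^-$ sums to at most one over paths to a given vertex. H\"older's inequality gives
\[
\sum_{\text{paths}}|x_{v_0}x'_{v_l}|\le\|x\|_{\ell^q}\|x'\|_{\ell^{q'}}\max_{\text{paths}}\prod_t(n_t^+)^{1/q}(n_t^-)^{1/q'}.
\]
The last product is at most $(Cd^{1-1/q})^l\prod_{t=0}^l(d(v_t)/d)^2$. The vertex set of the path is connected and meets $\cG$, so it is not heavy. By the inequality of arithmetic and geometric means, $\prod_t(d(v_t)/d)\le(41p)^{l+1}$. Therefore
\[
\|P\|_{\ell^q\to\ell^q}\le\sum_{l\ge1}(Cd^{-1/q})^l,
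\]
which is small for large $d_0$. Since $P$ is symmetric, the same bound holds in $\ell^2$, and this controls $\sum_jP_{ij}^2$.
\end{proof}

\subsection{Proof of Parts (1) and (2)}
Let $\bar F=\E F$, and restrict $y$ to a large fixed interval $[-Y_0,Y_0]$. By Proposition \ref{cube}(2) and Lemmas \ref{heavy} and \ref{verify},
\begin{equation}\label{Ck}
\|\bar F\|_{C^k}\le C,\qquad\|F\|_{C^k}\le N^\eta\quad\text{w.o.p.}
\end{equation}
Next,
\[
|F-\log\cosh y|\le\frac{C|\cB|}N+\frac1N\max_\sigma\Big|b\sum_{e\in G}\sigma_e-N\beta\bar\sigma_N^p\Big|.
\]
By Bernstein's inequality and a union bound, the right side has mean $O(d^{-1/2})$.

Write $\Delta_ef=f(G+e)-f(G)$. Adding $e$ can only enlarge $\cB$, and every new heavy set meets $e$. So the set $S_e$ of vertices that move from $\cG$ to $\cB$ has size at most $\Lambda_e:=\sum_{v\in e}\Lambda(v)$, computed in $G+e$. The exponent $\widetilde U+Nym$ changes by $b\sigma_e+r_e$, where, with $M_e=\sum_{i\in S_e}\sigma_i$,
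\begin{equation}\label{relabel}
r_e=(h-y)M_e+N\beta\{m^p-(m-M_e/N)^p\}.
\end{equation}
Hence $|\Delta_e(NF)|\le b+C\Lambda_e$, which has $L^s$ norm $O(1/d)$. Reveal the edges in the order of independent uniform arrival times. The resulting martingale is a compensated Poisson integral of conditional expectations of $\Delta_e(NF)$. The Burkholder--Rosenthal inequality gives $\|F-\bar F\|_{L^s}\le C_s\ve$ at each parameter. A union bound over a net of polynomial size then gives $\sup|F-\bar F|\le\ve N^\eta$ w.o.p.

Now use \eqref{Ck} and the interpolation inequality $\|f\|_{C^8}\le C\|f\|_\infty^{1-8/k}\|f\|_{C^k}^{8/k}$. Since $\ve\ge N^{-(p+1)/2}$, we obtain
\begin{equation}\label{C8}
\|\bar F-\log\cosh y\|_{C^8}\le Cd^{-1/3},\qquad\|F-\bar F\|_{C^8}\le\ve N^{1/100}\quad\text{w.o.p.}
\end{equation}
Define
\[
H_N(m)=\beta m^p+hm+\min_{|y|\le Y_0}\{F(y,\beta,h)-ym\},
\]
and define $\bar H_N$ in the same way from $\bar F$. Let $y(m)$ and $\bar y(m)$ be the minimizers, and put $w_N(m)=(2\pi\,\partial_y^2\bar F(\bar y(m)))^{-1/2}$.

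Choose $\cI$ so that $H\le\max H-c$ off $\cI$, and then take $Y_0$ large. On a neighborhood of $\cI$ the minimizers are interior and $\partial_y^2F\ge c$. So \eqref{C8} and the implicit function theorem give part (1). They also give
\begin{equation}\label{envelope}
\Xi_N(m)=(F-\bar F)(\bar y(m))+O(\ve^2N^{1/50}),\qquad\bar H_N'(m)=\beta pm^{p-1}+h-\bar y(m).
\end{equation}

For part (2), let $\nu(\{x\})$ be the probability that $m(\sigma)=x$ under $\av\cdot_{y(x)}$. Then, exactly,
\[
Z_N\,\p(m(\sigma)=x\mid G)=e^{NH_N(x)}\nu(\{x\}).
\]
Fix $x\in\cI$, and put $v=\partial_y^2F(y(x))$. Under $\av\cdot_{y(x)}$, the variable $\sqrt N(m-x)$ has log-moment generating function $vt^2/2+O(N^{-1/2})$ for bounded $t$, by \eqref{C8}. It is therefore asymptotically $N(0,v)$, uniformly in the parameters. On the other hand, the probability of the point $x'=x+u/\sqrt N$ under this measure equals $\nu(\{x'\})e^{-u^2/(2v)+o(1)}$ for bounded $u$. Comparing the two statements gives the asymptotics of $\nu$. Finally, $H_N\le\max H_N-c$ off $\cI$ when $Y_0$ and $d_0$ are large, and $\nu$ has total mass at most $N+1$. This gives the exponential bound. \qed

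\subsection{Proof of Part (3)}
Put $y_l=\bar y(m_l)$ and
\[
Y=N\{F(y_2)-F(y_1)\}/(m_2-m_1).
\]
By \eqref{envelope}, $\Xi_N[m_1,m_2]=(Y-\E Y)/N+o_P(\ve)$. It suffices to show that $\Var Y\asymp N/d$ and that $Y$ is asymptotically normal. Write $\avg_e$ for the average over $e\in[N]^p$.

\emph{Step 1: The effect of one edge.} By \eqref{C8}, under $\av\cdot_{y_l}$ the variable $m$ has sub-Gaussian tails at scale $N^{-1/2}$, and its mean is within $\delta^2$ of $m_l$. By \eqref{envelope} and our assumption, $|h-y_l+\beta pm_l^{p-1}|\le\delta^2$. So the two terms in \eqref{relabel} nearly cancel: w.o.p.,
\begin{equation}\label{rsmall}
|r_e|\le C\Lambda_e(\delta^2+|m-m_l|),\qquad\Lambda_e\le N^\eta.
\end{equation}
It follows that $\Delta_eY=\chi_e+O(\delta\Lambda_e)$ w.o.p., where
\[
\chi_e=\frac{\log\av{e^{b\sigma_e}}_{y_2}-\log\av{e^{b\sigma_e}}_{y_1}}{m_2-m_1}.
\]
In particular $\|\Delta_eY-\chi_e\|_{L^3}=o(1/d)$ and $|\chi_e|\le2b/\delta$.

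\emph{Step 2: The variance.} Differentiating in $y$ gives
\begin{equation}\label{chi}
\chi_e=\frac b{m_2-m_1}\int_{y_1}^{y_2}(1+O(b))\Cov_y(\sigma_e,Nm)\,dy.
\end{equation}
Apply Proposition \ref{cube}(1) to $f=Nm$, and put $u_i=\av{|D_i\phi|}_y$, so that $\sum_iu_i^q\le2^qN$. Let $T_v=\{v\}$ if $v\in\cG$. Otherwise let $T_v$ be the set of neighbors in $\cG$ of the component of $\cB$ containing $v$. The conditional mean of $\sigma_e$ given the spins in $\cG$ depends only on $\bigcup_{v\in e}T_v$. Hence
\[
|\Cov_y(\sigma_e,Nm)|\le\sum_{v\in e}\sum_{i\in T_v}u_i,\qquad\avg_e\Cov_y(\sigma_e,Nm)^2\le\frac CN\sum_iu_i^2\big(1+\Lambda(i)^2\big).
\]
The last expression has bounded expectation. So $\avg_e\E\chi_e^2\le C/d^2$. The Poincar\'e inequality for Poisson processes \cite{lastpenrose} now gives
\[
\Var Y\le(Nd/p)\avg_e\E(\Delta_eY)^2\le CN/d.
\]

For the lower bound, the Cauchy--Schwarz inequality and Lemma \ref{heavy} show that the tuples meeting $\cB$ contribute $O(1/d)$ to $\avg_e\E\Cov_y(\sigma_e,Nm)$. The other tuples contribute the expectation of $\Cov_y(m^p,Nm)$. By \eqref{C8} this equals $\partial_y\{(\partial_y\bar F)^p\}+o(1)$. Since $\partial_y\bar F(y_l)=m_l$, formula \eqref{chi} gives
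\[
\avg_e\E\Delta_eY=b\Big\{\frac{m_2^p-m_1^p}{m_2-m_1}+O(1/d)+o(1)\Big\}.
\]
Let $|G|$ be the number of edges. By the Mecke formula, for $d_0$ large,
\[
\Var Y\ge\frac{\Cov(Y,|G|)^2}{\Var|G|}=\frac{Nd}p\big(\avg_e\E\Delta_eY\big)^2\ge cN/d.
\]

\emph{Step 3: The effect of a second edge.} We claim that w.o.p., for every $e'$ and $l=1,2$,
\begin{equation}\label{second}
\avg_e\big|\Delta_{e'}\av{\sigma_e}_{y_l}\big|\le bN^{-3/4}.
\end{equation}
The left side equals $\Cov(f,g)/\av g$, where $g=e^{b\sigma_{e'}+r_{e'}}$ and $f=\avg_e(\pm\sigma_e)$ for suitable signs. We have $|D_if|\le p/N$, and $\av g\ge c$ by \eqref{rsmall}.

If $d\ge\log^2N$, then $\cB=\emptyset$, $r_{e'}=0$ and $\sum_i|D_ig|\le Cb$. Proposition \ref{cube}(1) gives the bound $CbN^{1/q-1}$.

Otherwise, condition on the spins in $\cG$, and let $\hat f,\hat g$ be the conditional means. The only spins of $\cB$ on which $g$ depends are those in $e'$. Components have size at most $N^\eta$, so the mean of the conditional covariance is $O(N^{C\eta-1})$. For the same reason $|D_i\hat f|\le N^{C\eta-1}$. The function $\hat g$ depends on at most $N^{C\eta}$ spins directly. It depends on the others only through $m$, and flipping one of them changes $r_{e'}$ by $O(\Lambda_{e'}/N)$. By \eqref{rsmall}, $\av{(\sum_i|D_i\hat g|)^2}\le N^{C\eta}$. Proposition \ref{cube}(1) gives $|\Cov(\hat f,\hat g)|\le N^{1/q+C\eta-1}$. Since now $b\ge c/\log^2N$, this proves \eqref{second}.

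\emph{Step 4: Normal approximation.} Let $G^s$ be obtained by keeping each edge of $G$ with probability $s$ and adding an independent hypergraph of average degree $(1-s)d$. Put
\[
\Gamma_s=(Nd/p)\avg_e\Delta_eY(G)\,\Delta_eY(G^s).
\]
We use the Malliavin--Stein bound \cite[Theorem 3.1]{pstu}, combined with the Mehler formula of \cite{lps}. It states that the Wasserstein distance from $(Y-\E Y)/\sqrt{\Var Y}$ to $N(0,1)$ is at most
\[
\frac{\sup_{s\in[0,1]}\E|\Gamma_s-\E\Gamma_s|}{\Var Y}+\frac{(Nd/p)\avg_e\E|\Delta_eY|^3}{(\Var Y)^{3/2}}.
\]
By Step 1 the second term is $O(\ve\delta^{-3})=o(1)$. By Steps 1 and 2, replacing $\Delta_eY$ by $\chi_e$ changes $\Gamma_s$ by $o(N/d)$ in $L^1$.

The pair $(G,G^s)$ is a function of a Poisson process of total intensity at most $2Nd/p$. An extra point adds one edge to $G$, to $G^s$, or to both. By \eqref{second}, w.o.p. it changes the modified $\Gamma_s$ by at most
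\[
CNd\,(b/\delta)^2\,bN^{-3/4}\le CN^{9/20}d^{-2}.
\]
The Poincar\'e inequality bounds the standard deviation of the modified $\Gamma_s$ by $CN^{19/20}d^{-3/2}=o(N/d)$. So the first term also tends to zero. \qed

\section{Proof of Proposition \ref{cube}}\label{sec:cube}

By symmetry and interpolation, the operator bound in \eqref{hyp} holds in $\ell^r$ for every $r\in[q',q]$. The matrix $(J_{ij}^2)$ has norm at most $\lambda$ in every $\ell^r$. Suppose that functions $f_i$ have uniformly bounded first and second derivatives. By Taylor's theorem, $D_j\{f_i(D_iU)\}=f_i'(D_iU)D_jD_iU+O(J_{ij}^2)$. Hence
\begin{equation}\label{chain}
\big\|\big(D_j\{f_i(D_iU)\}\big)_{i,j}\big\|_{\ell^r\to\ell^r}\le C\lambda,\qquad r\in[q',q].
\end{equation}

\subsection{Proof of Part (1)}
Let $\mu_i=\tanh(D_iU+y_i)$ be the conditional mean of $\sigma_i$, and let $\mathcal L=\sum_i(\mu_i-\sigma_i)D_i$ be the Glauber generator. Solve $-\mathcal L\phi=f-\av f$, and put $\psi_i=D_i\phi$. Then
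\[
\Cov(f,g)=-\av{g\mathcal L\phi}=\sum_i\av{(1-\mu_i^2)\psi_iD_ig},
\]
which gives the first inequality. The discrete product rule gives
\[
D_jf=\psi_j-\mathcal L\psi_j+2\sigma_j\sum_iD_j\mu_i\,D_i\psi_j-\sum_iD_j\mu_i\,\psi_i.
\]
Multiply by $\psi_j^*=\psi_j|\psi_j|^{q-2}$, average, and sum over $j$. For real $u,v$ we have $(u^*-v^*)(u-v)\ge\frac12|u|^{q-2}(u-v)^2$. So the second term on the right contributes at least
\[
\frac12\sum_{i,j}\av{(1-\mu_i^2)|\psi_j|^{q-2}(D_i\psi_j)^2}.
\]
Since $|D_j\mu_i|\le C(1-\mu_i^2)J_{ij}$, this absorbs the third term, at the cost of $C\sum_{i,j}J_{ij}^2\av{|\psi_j|^q}$. The fourth term is controlled by \eqref{chain}. Therefore
\[
(1-C\lambda)\sum_j\av{|\psi_j|^q}\le\sum_j\av{|\psi_j|^{q-1}|D_jf|},
\]
and H\"older's inequality finishes the proof. \qed

\subsection{Proof of Part (2)}
For $z\in[-1,1]^I$ let
\[
V(z,\vartheta)=\log\sum_\sigma e^{U(\sigma;\vartheta)}\prod_i\frac{1+z_i\sigma_i}2.
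\]
Write $\partial_i=\partial/\partial z_i$, $\partial_x=\sum_ix_i\partial_i$ and $\|x\|_r=(N^{-1}\sum_i|x_i|^r)^{1/r}$. Give the operator $\cD=\partial_\vartheta^a\partial_{x_1}\cdots\partial_{x_j}$ the \emph{weight} $n=2|a|+j$. We prove by induction on $1\le n\le2k$ that
\begin{equation}\label{induct}
|\cD V|\le C\Theta^CN\prod_{l=1}^j\|x_l\|_{r_l}\qquad\text{whenever}\quad\sum_l\frac1{r_l}\le1-\frac{4^n}q.
\end{equation}
This implies part (2), because the function there is $N^{-1}\{V(\mathbf 1\tanh y,\vartheta)+|I|\log(2\cosh y)\}$.

\emph{Step 1: Weights one and two.} Let $\av\cdot$ be the average with the weights defining $V$. Put
\[
t_i=\tanh D_iU,\qquad\rho_i=\frac{t_i}{1+z_it_i},\qquad\dot\mu_i=\frac{1-t_i^2}{(1+z_it_i)^2}.
\]
These are bounded in terms of $A$. Summing over $\sigma_i$ first shows that $\partial_iV=\av{\rho_i}$ and $\partial_i\av f=\Cov(f,\rho_i)+\av{\dot\mu_iD_if}$. Therefore
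\[
\partial_i\partial_jV=-\mathbf 1\{i=j\}\av{\rho_i^2}+\Cov(\rho_i,\rho_j)+\av{\dot\mu_iD_i\rho_j}.
\]
By \eqref{chain}, and by part (1) applied to linear combinations of the $\rho_i$, the last two terms form a matrix of norm at most $C\lambda$ in $\ell^q$. This matrix is symmetric, so the bound holds in $\ell^r$ for all $r\in[q',q]$. By continuity it extends to the closed cube. Together with $\partial_\vartheta V=\av{\partial_\vartheta U}$, this proves \eqref{induct} for $n\le2$.

\emph{Step 2: The corners.} We show that if $z\in\{-1,1\}^I$, then the bound in \eqref{induct} holds whenever $\sum_l1/r_l\le1-1/q$. For $j=0$ this is immediate.

Otherwise fix indices $i_1,\dots,i_j$, and let $S_0$ be the set of their values. Fix the spins outside $S_0$ at $z$, and let $\hat U_S$, for $\emptyset\ne S\subset S_0$, be the Walsh coefficients of $U$ on $S_0$. They satisfy $|\hat U_S|\le A$ and $|\partial_\vartheta^a\hat U_S|\le W_S$.

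The derivative $\partial_{i_1}\cdots\partial_{i_j}V(z)$ is an entire function of these coefficients. It vanishes if the sets with $\hat U_S\ne0$ do not connect $S_0$, because $V$ then splits into a sum. So each monomial in its Taylor series is divisible by $\prod_{S\in\mathcal F}\hat U_S$, for some family $\mathcal F$ of fewer than $j$ sets connecting $S_0$. Differentiating in $\vartheta$ gives
\[
|\partial_\vartheta^a\partial_{i_1}\cdots\partial_{i_j}V|\le C\,\pi(i_1,\dots,i_j)\prod_{i\in S_0}\omega_i^{3k},\qquad\pi=\sum_{\mathcal F}\prod_{S\in\mathcal F}W_S\prod_{i\in S_0}\omega_i^{-2k}.
\]
The sum of $\pi$ over all indices but one is bounded. Indeed, starting from the fixed index, order $\mathcal F$ so that each set contains an index already reached. Then sum over the sets in reverse order, using $\sum_{S\ni i}W_S\le\omega_i$. H\"older's inequality for the measure $\pi$ now gives the claim.

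\emph{Step 3: A diffusion to the corners.} Since $e^V$ is affine in each coordinate,
\begin{equation}\label{affine}
\partial_i^2V+(\partial_iV)^2=0\qquad\text{for every }i.
\end{equation}
Starting from $z$, run the diffusion
\[
dz_i=c_i(t)\,(\partial_iV\,dt+dB_i),
\]
where the $B_i$ are independent Brownian motions. Here $c_i=1$ until $z_i$ reaches $\pm1$, and $c_i=0$ afterwards. The drift is bounded, so $\E c_i(t)\le Ce^{-c_At}$ with $c_A>0$ depending only on $A$. By Jensen's inequality,
\begin{equation}\label{active}
\big(\E\|c(t)\|_q^s\big)^{1/s}\le Ce^{-c_At/q}\qquad(1\le s\le q).
\end{equation}

Transport each direction by $\dot x_l=\operatorname{diag}(c)\nabla^2V\,x_l$. We may assume $r_l\le q$, at the cost of increasing $\sum_l1/r_l$ by at most $n/q$. The diagonal term in Step 1 is nonpositive, so
\begin{equation}\label{growth}
\|x_l(t)\|_{r_l}\le e^{C\lambda t}\|x_l\|_{r_l}.
\end{equation}
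Choose $\lambda$ so small that $4kC\lambda<c_A/q$.

Let $n\ge3$. Apply $\cD$ to \eqref{affine}, and use It\^o's formula for $\cD V(z(t))$ with the transported directions. The diffusion produces the drift
\begin{equation}\label{drift}
-\frac12\sum_{\cD=\cD'\cD''}\sum_ic_i\,(\partial_i\cD'V)(\partial_i\cD''V),
\end{equation}
summed over the divisions of the factors of $\cD$ into two nonempty groups. The transport of $x_l$ cancels exactly the terms in which one group is the single factor $\partial_{x_l}$. In every remaining term both groups have weight at least two. So $\partial_i\cD'$ and $\partial_i\cD''$ have weight at most $n-1$.

By the induction hypothesis and duality,
\[
\|\nabla\cD'V\|_s\le C\Theta^C\prod_{l\in\cD'}\|x_l(t)\|_{r_l},\qquad\frac1s=\frac{4^{n-1}}q+\sum_{l\in\cD'}\frac1{r_l},
\]
and likewise for $\cD''$. The two values of $1/s$ add up to at most $1-1/q$. By H\"older's inequality and \eqref{growth}, the remaining part of \eqref{drift} is at most
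\[
C\Theta^CN\,\|c(t)\|_q\,e^{jC\lambda t}\prod_l\|x_l\|_{r_l}.
\]
By \eqref{active}, its expected integral over $t\in[0,\infty)$ satisfies the bound in \eqref{induct}.

Finally, all coordinates stop at a time $\tau$ with $\p(\tau>t)\le CNe^{-c_At}$. For fixed $N$, this and \eqref{growth} justify optional stopping. At time $\tau$ the process is at a corner. With $1/\tilde r_l=1/r_l+1/q$,
\[
\|x_l(\tau)\|_{\tilde r_l}\le\|x_l\|_{r_l}\Big(1+C\int_0^\infty\|c(t)\|_q\,e^{C\lambda t}\,dt\Big).
\]
The factor in parentheses has a bounded $j$-th moment, by \eqref{active} and Minkowski's inequality. Since $\sum_l1/\tilde r_l\le1-1/q$, Step 2 bounds the expected terminal value of $\cD V$. This completes the induction. \qed

\end{document}
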